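\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\newcommand{\eps}{\varepsilon}
\newcommand{\Real}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title{Clustering time series under the Fr\'echet distance: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Driemel, Krivo\v{s}ija and Sohler showed how to cluster $n$ univariate time
series of complexity at most $m$ around $k$ centers of complexity at most $\ell$
under the continuous Fr\'echet distance. For constant $\eps$, $k$ and $\ell$,
they approximate both the center and the median objective within a factor of
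$1+\eps$ in time $O(nm\log m)$. We give a short proof of both results, with the
explicit bound $(k\ell/\eps)^{O(k\ell^2)}\,nm\log m$. An exchange argument and
one explicit matching take the place of their theory of signatures, and a single
search procedure serves both objectives. The only algorithm we import is that of
Alt and Godau for the distance between two curves.

\medskip\noindent
Keywords: time series, clustering, Fr\'echet distance, approximation algorithms,
adaptive sampling.
\end{abstract}

\section{Introduction}

A time series lists the successive readings of some quantity, such as a price, a
water level or a heart rate. A large collection of time series is often
summarized by a few representatives, chosen so that every series resembles one of
them. Two recordings of the same process may run at different speeds, and the
notion of resemblance should allow for this. The Fr\'echet distance does: it is
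the smallest bound on the difference in value that can be maintained while both
series are played from start to end, each at a freely varying pace.

Driemel, Krivo\v{s}ija and Sohler~\cite{DKS16} made this task precise. They ask
for $k$ time series, the \emph{centers}, with at most $\ell$ vertices each. The
limit on the number of vertices keeps the centers from reproducing noise. Every
input series is charged its Fr\'echet distance to the closest center. The
$(k,\ell)$-center problem minimizes the largest charge, and the
$(k,\ell)$-median problem minimizes the total. The main result of~\cite{DKS16}
(Theorems~4.2 and~5.8 in the arXiv version, whose numbering we use) is that for
constant $\eps$, $k$ and $\ell$ both problems can be $(1+\eps)$-approximated in
time $O(nm\log m)$, on $n$ series with at most $m$ vertices each. The center
algorithm is deterministic and the median algorithm succeeds with constant
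probability.

Their proof is long. It develops the \emph{signatures} of a curve, together with
their hierarchy and two algorithms for computing them. Its core is a theorem on
removing a vertex from a center~\cite[Theorem~3.7]{DKS16}, which is proved by
repairing a matching in five cases, the last with six subcases, and then in three
boundary cases. The two clustering algorithms are analyzed separately. They rely
in addition on the constant-factor approximations of Gonzalez~\cite{Gon85} and
Chen~\cite{Che09} and on the sampling framework of Ackermann, Bl\"omer and
Sohler~\cite{ABS10}.

\paragraph{Our results}
We prove both theorems without these tools (Theorem~\ref{thm:center} and
Theorem~\ref{thm:median}). The guarantees are unchanged: the factor is $1+\eps$,
the centers have at most $\ell$ vertices, and the center algorithm is
deterministic. The running time is $(k\ell/\eps)^{O(k\ell^2)}\,nm\log m$. We make
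no general position assumption. Apart from the elementary facts in
Section~\ref{sec:prelim} and the algorithm of Alt and Godau~\cite{AG95}, the
proof is self-contained.

\paragraph{Challenge and ideas}
We keep the basic plan of~\cite{DKS16}, which is to discard the vertices of an
optimal center that are far from certain critical values of the input, and to
find the others on a grid around those values. Two difficulties have to be met.
\begin{compactenum}[(A)]
\item A center can have a small zigzag anywhere along a long edge. We need a
short list of values for each input curve, such that zigzags far from these
values are of no use to that curve.
\item The grid must have the right spacing. This spacing is unknown, and for the
median objective it differs from cluster to cluster.
\end{compactenum}
For (A) we take the endpoints of the curve and $\ell+1$ vertices of maximum
alternating sum, and call them \emph{anchors}. Between its anchors the curve is
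nearly monotone (Lemma~\ref{lem:monotone}). We then group the vertices of a
center by value into well-separated \emph{blocks}, and only ever remove whole
blocks. The center is forced to cross a block without anchors from one end to the
other, in the direction in which the input curve moves, so there is just one case
to consider (Lemma~\ref{lem:prune}). This lemma is weaker than the removal
theorem of~\cite{DKS16}, which we neither use nor reprove. The only price is a
grid that is wider by a factor of $O(\ell)$.

For (B) we let the algorithm find the spacing as it goes. It picks an input curve
that is served badly, lays a grid around the anchors seen so far, scaled by the
current charge of that curve, and tries all ways of replacing one center by a
curve on the grid. The first pick from an optimal cluster locates its center
roughly. From the second pick on the spacing is right, and every pick after that
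uncovers a new block. Hence $\ell+2$ picks per cluster suffice
(Lemma~\ref{lem:path}). For the center objective we pick the farthest curve, and
for the median objective we sample a curve in proportion to its charge.

\paragraph{Related Work}
As far as we know, the argument of~\cite{DKS16} has remained the only route to
these bounds. Later work on the median problem covers curves in $\Real^d$, with
weaker guarantees when $d=1$. Buchin, Driemel and Rohde~\cite{BDR21} avoid
signatures by shortcutting, but their centers have up to $2\ell-2$ vertices and
their running time is polynomial rather than near-linear in $m$. Cheng and
Huang~\cite{CH23} return centers with $\ell$ vertices, with a factor of
$m^{O(k\ell^2)}$ in the running time. Near-linear approximation schemes are known
for the \emph{discrete} Fr\'echet distance~\cite{BDS20}, for the median objective
even with large $k$~\cite{DHPS25,DHPSY26}. In that setting the possible centers
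form a space of bounded doubling dimension, which is false for the continuous
distance~\cite{DKS16}. Bringmann, Driemel, Nusser and Psarros~\cite{BDNP22} study
signatures and nearly monotone curves for near neighbor searching, and we adopt
their notion of approximate monotonicity.

The outline of our search is borrowed from the clustering of points. Picking the
farthest point and guessing its cluster is the method of B\u{a}doiu, Har-Peled
and Indyk~\cite{BHI02}. Sampling in proportion to the current cost is familiar
from Arthur and Vassilvitskii~\cite{AV07}, and Jaiswal, Kumar and
Sen~\cite{JKS14} built an approximation scheme on it. Closest to our analysis is
the work of Abbasi et al.~\cite{ABB+23}, who treat center and median objectives
together by repeatedly selecting a point that witnesses the poor quality of the
current solution. Our witnesses and Lemma~\ref{lem:sample} follow their idea.
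Their theorem presupposes a bound on the scatter dimension of the metric and is
stated with polynomial running time, so we do not invoke it.

\section{Preliminaries}\label{sec:prelim}

We identify a time series $w_1,\dots,w_m\in\Real$, where $m\ge 2$, with a
piecewise linear function $\tau:[0,1]\to\Real$ that runs through these values in
order. We call $\tau$ a \emph{curve}, the $w_i$ its \emph{vertices}, and the
segments $\overline{w_iw_{i+1}}$ its \emph{edges}. The set of curves with at most
$m$ vertices is $\Delta_m$, and $\tau[s,t]$ is the part of $\tau$ between the
times $s$ and $t$. The \emph{Fr\'echet distance} is
\[
d_F(\tau,\pi)=\min_{f,g}\ \max_{u\in[0,1]}|\tau(f(u))-\pi(g(u))|,
\]
where $f$ and $g$ range over the continuous non-decreasing maps of $[0,1]$ onto
itself. Such a pair is a \emph{matching}. It is standard that the minimum is
attained, that it equals the infimum over increasing bijections used
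in~\cite{DKS16}, and that $d_F$ satisfies the triangle inequality. Alt and
Godau~\cite{AG95} compute $d_F(\tau,\pi)$ for $\tau\in\Delta_m$ and
$\pi\in\Delta_\ell$ in time $O(\ell m\log(\ell m))$ on the real RAM, which is
also our model. Two further facts are immediate from the definition.

\begin{observation}\label{obs:concat}
If two curves are cut into equally many consecutive parts, and corresponding
parts have Fr\'echet distance at most $\delta$, then so do the two curves.
\end{observation}

\begin{observation}\label{obs:move}
If $\pi'$ arises from $\pi$ by moving each vertex by at most $\delta$, then
$d_F(\pi,\pi')\le\delta$.
\end{observation}

A curve $\tau$ is \emph{$\beta$-increasing} if it never drops by more than
$\beta$, that is, if $\tau(s)-\tau(t)\le\beta$ for all $s\le t$. It is
\emph{$\beta$-monotone} if $\tau$ or $-\tau$ is $\beta$-increasing.

\subsection{Problem statement}

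The input consists of a set $P\subseteq\Delta_m$ of $n$ curves and integers
$k\ge1$ and $\ell\ge2$. A \emph{solution} is a $k$-tuple $C$ of curves from
$\Delta_\ell$. We write $d_F(\tau,C)=\min_{c\in C}d_F(\tau,c)$. The
\emph{$(k,\ell)$-center} and \emph{$(k,\ell)$-median} problems ask to minimize
\[
\cost_\infty(C)=\max_{\tau\in P}d_F(\tau,C)
\qquad\text{and}\qquad
\cost_1(C)=\sum_{\tau\in P}d_F(\tau,C),
\]
respectively. The infima over all solutions are $\opt_\infty$ and $\opt_1$.
Without loss of generality, $0<\eps\le1$.

\section{On anchors of time series}\label{sec:anchors}

Cutting a sequence into few nearly monotone pieces is a classical task, see
Lemire, Brooks and Yan~\cite{LBY07}. Signatures~\cite{DKS16} provide such a
decomposition for every scale. We need only one decomposition per curve, and it
may have a few more pieces than necessary. This allows for a short definition.

\begin{definition}[anchors]\label{def:anchors}
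For a curve $\tau=w_1,\dots,w_m$, fix indices
$1\le i_0\le i_1\le\dots\le i_\ell\le m$ that maximize
\[
S=w_{i_0}-w_{i_1}+w_{i_2}-\dots+(-1)^\ell w_{i_\ell}.
\]
These vertices cut $\tau$ into $\ell+2$ \emph{pieces}, some of which may be
single points. The set of \emph{anchors} of $\tau$ is
$A(\tau)=\{w_1,w_{i_0},\dots,w_{i_\ell},w_m\}\subset\Real$.
\end{definition}

Anchors can be computed in time $O(\ell m)$, see Section~\ref{sec:computing}.

\subsection{Useful properties of anchors}

\begin{lemma}\label{lem:monotone}
If $d_F(\tau,c)\le\delta$ for some $c\in\Delta_\ell$, then every piece of $\tau$
is $2\delta$-monotone.
\end{lemma}

\begin{proof}
Some two consecutive terms of $S$, taken with their signs, add up to at most
$2\delta$. Otherwise the points $p_0,\dots,p_\ell$ of $c$ that an optimal
matching assigns to $w_{i_0},\dots,w_{i_\ell}$ would satisfy
$p_0>p_1<p_2>\cdots$. This takes $\ell$ edges, and $c$ has at most $\ell-1$.
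Delete the indices of these two terms. All other terms keep their signs, so $S$
decreases by at most $2\delta$.

Suppose that some piece is not $2\delta$-monotone. Then it contains two vertices
between which $\tau$ drops by more than $2\delta$, and also two vertices between
which $\tau$ rises by more than $2\delta$. Either pair can be inserted into the
sequence of indices as two consecutive entries, again without changing the other
signs. Insert the first pair if the new positions have the signs $+,-$, and the
second pair if they have the signs $-,+$. The sum increases by more than
$2\delta$, which contradicts the maximality of $S$.
\end{proof}

\begin{definition}[blocks]\label{def:blocks}
Let $c\in\Delta_\ell$ and $R>0$. The \emph{blocks} of $c$ at radius $R$ are the
connected components of the union of the intervals $[v-6R,v+6R]$ over all
vertices $v$ of $c$. For $A\subset\Real$, we obtain $c|A$ from $c$ by deleting
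every vertex whose block is disjoint from $A$.
\end{definition}

There are at most $\ell$ blocks, each of length at most $12\ell R$. In
particular, every vertex of $c|A$ lies within $12\ell R$ of a point of $A$. The
next proof matches a nearly monotone curve to a segment by means of a running
maximum. This device is well known from isotonic approximation~\cite{Ubh74} and
also appears in~\cite[Lemma~3.4]{DKS16}.

\begin{lemma}\label{lem:prune}
Let $c\in\Delta_\ell$ and $R>0$. If $d_F(\tau,c)\le R$ and $A(\tau)\subseteq A$,
then $c|A\in\Delta_\ell$ and
\[
d_F(\tau,c|A)\le d_F(\tau,c).
\]
\end{lemma}

\begin{proof}
Let $\delta=d_F(\tau,c)\le R$. The first and last vertex of $c$ lie within
$\delta$ of the anchors $w_1$ and $w_m$, so they are kept, and $c|A$ is a curve.
We carry out the deletion in steps. Let $\pi$ be the current curve, initially
$c$, and assume $d_F(\tau,\pi)\le\delta$. Let $v_p,\dots,v_q$ be a maximal run of
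consecutive vertices of $\pi$ in a block $B$ of $c$ that is disjoint from $A$. It
suffices to show that deleting this run keeps the distance to $\tau$ at most
$\delta$.

Shorten $B$ by $R$ at both ends to get an interval $[a,b]$. The run lies in
$[a+5R,b-5R]$, while $v_{p-1}$ and $v_{q+1}$ lie outside $B$. Parametrize both
curves by an optimal matching, so that $|\tau(u)-\pi(u)|\le\delta$ for all $u$.
The curve $\pi$ enters $[a,b]$ on the edge $\overline{v_{p-1}v_p}$, say at time
$s$, and stays there until it leaves on the edge $\overline{v_qv_{q+1}}$, say at
time $t$. Meanwhile $\tau$ stays in $B$ and meets no anchor, so $\tau[s,t]$ is
part of a single piece. By Lemma~\ref{lem:monotone} it is $2\delta$-monotone, and
by symmetry we may assume that it is $2\delta$-increasing.

Then $\pi[s,t]$ is $4\delta$-increasing. Since $4\delta<5R$, it can drop neither
from $b$ to $v_p$ nor from $v_q$ to $a$. Therefore $\pi(s)=a$ and $\pi(t)=b$.
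This means $v_{p-1}<a<b<v_{q+1}$, so deleting the run amounts to replacing
$\pi[s,t]$ by the segment $\overline{ab}$. By Observation~\ref{obs:concat}, it
remains to match this segment to $\tau[s,t]$ within distance $\delta$. For
$u\in[s,t]$ let
\[
h(u)=\max\Bigl(a,\ \max_{s\le u'\le u}\tau(u')-\delta\Bigr).
\]
The function $h$ is continuous and non-decreasing. As $\tau-\delta\le\pi$, we
have $h(s)=a$ and $h(t)\le b$. Clearly $h(u)\ge\tau(u)-\delta$. Also
$h(u)\le\tau(u)+\delta$, because $a\le\pi(u)\le\tau(u)+\delta$ and $\tau[s,t]$ is
$2\delta$-increasing. So we match $h(u)$ to $\tau(u)$. We match the rest of the
segment, from $h(t)$ to $b=\pi(t)$, to the point $\tau(t)$, which is within
$\delta$ of both its ends.
\end{proof}

\section{Generating candidate solutions}\label{sec:search}

Both problems are solved by Algorithm~\ref{alg:search}. It depends on a precision
$\eta\in(0,1]$ and on a rule for picking a curve in line~\ref{line:pick}, which
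we specify for each problem later. Both rules take $O(n)$ time. Let
\[
T=k(\ell+3)\qquad\text{and}\qquad N=\lceil 15\ell/\eta\rceil .
\]
We call $\textsc{Search}(C,\emptyset,0)$ with an arbitrary solution $C$ and
output the cheapest solution recorded.

\begin{algorithm}[h]
\caption{$\textsc{Search}(C,A,t)$}\label{alg:search}
\KwData{solution $C$, finite set $A\subset\Real$, depth $t$}
Compute $d_F(\tau,C)$ for all $\tau\in P$, and record $C$ with its cost\;
\If{$t<T$ and the cost of $C$ is positive}{
  Pick a curve $\tau\in P$ and let $\rho=d_F(\tau,C)$\label{line:pick}\;
  Let $A'=A\cup A(\tau)$ and
  $G=\{\,a+z\rho/N \mid a\in A',\ z\in\mathbb{Z},\ |z|\le N^2\,\}$\;
  \ForEach{$j\in\{1,\dots,k\}$ and $\pi\in\Delta_\ell$ with all vertices in $G$}{
    Call $\textsc{Search}(C',A',t+1)$, where $C'$ is $C$ with its $j$th center
    replaced by $\pi$\;
  }
}
\end{algorithm}

\begin{observation}\label{obs:time}
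The search takes time $(k\ell/\eta)^{O(k\ell^2)}\,nm\log m$.
\end{observation}

Indeed, $|G|\le T(\ell+3)(2N^2+1)$, and the recursion tree has depth at most $T$
and degree at most $k\ell|G|^\ell$. Each node computes $nk$ Fr\'echet distances
and at most one set of anchors.

For the analysis, fix a \emph{reference}. It consists of a solution
$(c_1,\dots,c_k)$, a partition of $P$ into clusters $P_1,\dots,P_k$ that assigns
each curve to a closest $c_j$, and a radius $R_j>0$ for each non-empty cluster.
The blocks of $c_j$ are always taken at radius $R_j$. The algorithm does not know
the reference.

\begin{definition}[witness]\label{def:witness}
A curve $\tau\in P_j$ is a \emph{witness} against a solution $C$ if
\[
d_F(\tau,c_j)\le R_j
\qquad\text{and}\qquad
d_F(\tau,C)>d_F(\tau,c_j)+\eta R_j .
\]
\end{definition}

The reference singles out a path in the recursion tree, the \emph{guided path}.
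It starts at the root. Suppose that its current node picks a curve $\tau\in P_j$
that is a witness against the solution of that node. Move each vertex of $c_j|A'$
to a closest point of $G$. The path continues to the child in which the resulting
curve becomes the $j$th center. It ends at the first node that does not pick a
witness.

\begin{lemma}\label{lem:path}
Whichever curves are picked, the guided path ends at depth less than $T$.
\end{lemma}

\begin{proof}
We show that each cluster $P_j$ supplies at most $\ell+2$ of the witnesses picked
along the path. Let these be $\tau_1,\tau_2,\dots$ in order, and write $c=c_j$
and $R=R_j$. Let $\rho_i$ and $A_i$ be the values of $\rho$ and $A'$ when
$\tau_i$ is picked, and let $\pi_i$ be the rounded copy of $c|A_i$ that then
becomes the $j$th center. It is still the $j$th center when $\tau_{i+1}$ is
picked. As $\tau_{i+1}$ is a witness,
\begin{equation}\label{eq:witness}
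d_F(\tau_{i+1},c)+\eta R\ <\ \rho_{i+1}\ \le\ d_F(\tau_{i+1},\pi_i).
\end{equation}

Every vertex of $c|A_i$ lies within $12\ell R$ of $A_i$, and the grid contains
$A_i$ whatever its spacing. Hence $d_F(c|A_i,\pi_i)\le12\ell R$ by
Observation~\ref{obs:move}. Lemma~\ref{lem:prune} gives $d_F(\tau_i,c|A_i)\le R$,
and so
\[
d_F(\tau_{i+1},\pi_i)\le
d_F(\tau_{i+1},c)+d_F(c,\tau_i)+d_F(\tau_i,c|A_i)+d_F(c|A_i,\pi_i)
\le 3R+12\ell R .
\]
Together with \eqref{eq:witness}, this shows $\eta R<\rho_i\le15\ell R$ for all
$i\ge2$. For these $i$, the grid extends to distance $N\rho_i>12\ell R$ on both
sides of each point of $A_i$, with spacing $\rho_i/N\le\eta R$. The bound on the
rounding error therefore improves to $d_F(c|A_i,\pi_i)\le\eta R$.

Now let $i\ge2$, and suppose that $A_{i+1}\supseteq A_i$ meets the same blocks of
$c$ as $A_i$. Then $c|A_{i+1}=c|A_i$, and Lemma~\ref{lem:prune} yields
\[
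d_F(\tau_{i+1},\pi_i)\le d_F(\tau_{i+1},c|A_{i+1})+d_F(c|A_i,\pi_i)
\le d_F(\tau_{i+1},c)+\eta R,
\]
contrary to \eqref{eq:witness}. So each of $A_3,A_4,\dots$ meets more blocks than
its predecessor. Since $c$ has at most $\ell$ blocks, the claim follows.
\end{proof}

\section{$(k,\ell)$-center}\label{sec:center}

We set $\eta=\eps$, and in line~\ref{line:pick} we pick a curve $\tau$ that
maximizes $d_F(\tau,C)$.

\begin{theorem}\label{thm:center}
For $n$ curves in $\Delta_m$, a solution $C$ with
$\cost_\infty(C)\le(1+\eps)\opt_\infty$ can be computed deterministically in time
$(k\ell/\eps)^{O(k\ell^2)}\,nm\log m$.
\end{theorem}

\begin{proof}
Let $\gamma>\opt_\infty$. Take a reference of cost at most $\gamma$ with all
radii equal to $\gamma$, and let $C$ be the solution at the last node of the
guided path. By Lemma~\ref{lem:path}, either $C$ has cost zero, or this node
picks a farthest curve $\tau\in P_j$ and it is not a witness. Since
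$d_F(\tau,c_j)\le\gamma=R_j$, the latter means that
\[
\cost_\infty(C)=d_F(\tau,C)\le d_F(\tau,c_j)+\eps\gamma\le(1+\eps)\gamma .
\]
Thus the output costs at most $(1+\eps)\gamma$ for every $\gamma>\opt_\infty$.
Observation~\ref{obs:time} gives the running time.
\end{proof}

\section{$(k,\ell)$-median}\label{sec:median}

We set $K=12/\eps$ and $\eta=1/(kK^2)$. In line~\ref{line:pick} we pick $\tau$
with probability $d_F(\tau,C)/\cost_1(C)$, using fresh randomness at every
node.\footnote{To do so, locate a uniform number from $[0,1)$ among the prefix
sums of the probabilities. A uniform multiple of $1/\lceil 8n/\eps\rceil$ in
$[0,1)$ works as well. It changes each probability by at most $\eps/(8n)$, which
turns $\eps/4$ into $\eps/8$ below.}
For the analysis, let $\gamma>\opt_1$, and take a reference of cost at most
$\gamma$ with radii $R_j=K\gamma/|P_j|$. Empty clusters are ignored.

\begin{lemma}\label{lem:sample}
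If $\cost_1(C)>(1+\eps)\gamma$, then the curve picked for $C$ is a witness
against $C$ with probability at least $\eps/4$.
\end{lemma}

\begin{proof}
Let $D=\cost_1(C)$, and call $d_F(\tau,C)-d_F(\tau,c_j)$ the \emph{excess} of
$\tau\in P_j$. The total excess is at least $D-\gamma\ge\eps D/2$. We bound the
share of the curves that are not witnesses.

At most $|P_j|/K$ curves of $P_j$ have $d_F(\tau,c_j)>R_j$, because these
distances sum to at most $\gamma$. By the triangle inequality, the excess of each
such curve is at most
\[
d_F(c_j,C)\le\frac1{|P_j|}\sum_{\tau'\in P_j}
\bigl(d_F(c_j,\tau')+d_F(\tau',C)\bigr).
\]
Over all clusters, these curves contribute at most $(\gamma+D)/K\le2D/K$. Any
other curve of $P_j$ that is not a witness has excess at most $\eta R_j$. Those
curves contribute at most $\sum_j|P_j|\,\eta R_j\le k\eta K\gamma\le D/K$.

The witnesses therefore have total excess at least $\eps D/2-3D/K=\eps D/4$, and
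their distances to $C$ sum to at least as much.
\end{proof}

\begin{theorem}\label{thm:median}
For $n$ curves in $\Delta_m$ and $0<\lambda\le1/2$, a solution $C$ that satisfies
$\cost_1(C)\le(1+\eps)\opt_1$ with probability at least $1-\lambda$ can be
computed in time $(k\ell/\eps)^{O(k\ell^2)}\,nm\log m\cdot\log(1/\lambda)$.
\end{theorem}

\begin{proof}
Follow the guided path, revealing the picks one at a time, and stop on reaching a
solution of cost at most $(1+\eps)\gamma$. As long as we have not stopped,
Lemma~\ref{lem:sample} shows that the path continues with probability at least
$\eps/4$, whatever the earlier picks were. So with probability at least
$(\eps/4)^T$ we either stop or reach depth $T$, and Lemma~\ref{lem:path} excludes
the latter. Hence the output costs at most $(1+\eps)\gamma$ with probability at
least $(\eps/4)^T$.

The distribution of the output does not depend on $\gamma$. Letting $\gamma$
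decrease to $\opt_1$, we get the same probability bound for cost at most
$(1+\eps)\opt_1$. We run the search $\lceil(4/\eps)^T\ln(1/\lambda)\rceil$ times
independently and keep the cheapest output. This fails with probability at most
$\lambda$, and Observation~\ref{obs:time} gives the running time.
\end{proof}

\section{On computing anchors}\label{sec:computing}

It remains to maximize the sum in Definition~\ref{def:anchors}. We use the
folklore dynamic program for trading a stock with a limited number of
transactions.

\begin{lemma}\label{lem:compute}
The anchors of a curve $\tau=w_1,\dots,w_m$ can be computed in time $O(\ell m)$.
\end{lemma}

\begin{proof}
For $0\le r\le\ell$ and $1\le p\le m$, let $F(r,p)$ be the maximum of
$w_{i_0}-w_{i_1}+\dots+(-1)^rw_{i_r}$ over $1\le i_0\le\dots\le i_r\le p$. Put
$F(-1,p)=0$ and $F(r,0)=-\infty$. Either $i_r<p$ or $i_r=p$, so
\[
F(r,p)=\max\bigl(F(r,p-1),\ F(r-1,p)+(-1)^rw_p\bigr).
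\]
We fill in the table and recover the indices by tracing back from $F(\ell,m)$.
\end{proof}

\end{document}
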